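# Zeroth-Order Constrained Nonconvex Nonsmooth Stochastic Optimization below the Ambient Dimension, with a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy function values are needed to find a Goldstein stationary point of a Lipschitz function on a convex compact set $\Omega\subset\mathbb R^d$. For the $(\delta,\epsilon)$-Goldstein Frank–Wolfe criterion, Liu, Chen, Luo and Low (2024) obtained $O(d^{3/2}\delta^{-1}\epsilon^{-3})$, and the best known bound is $O(d\delta^{-1}\epsilon^{-3})$. Under the same assumptions, we give a projection-free method that uses $O(d_\Omega\delta^{-1}\epsilon^{-3})$ values, where $d_\Omega$ is the squared ratio of the Gaussian width of $\Omega$ to its diameter. This quantity never exceeds $d$. It is $O(\log d)$ for the simplex and the $\ell_1$ ball, and at most $\sqrt d$ for the nuclear-norm ball of square matrices. We also prove a lower bound for all randomized algorithms, allowing unrestricted queries and sample reuse. On Euclidean and nuclear-norm balls of large enough dimension, it matches the upper bound in every parameter up to an absolute constant.

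## 1. Introduction

We are concerned with the problem

$$\min_{x\in\Omega}F(x):=\mathbb E_{\xi\sim\mathcal P}[f(x;\xi)],\tag{1}$$

where $\Omega\subset\mathbb R^d$ is convex and compact. Each $f(\cdot;\xi)$ is Lipschitz, may be neither convex nor smooth, and can be accessed only through its values.

Liu et al. (2024) introduced two solution concepts for (1): the generalized Goldstein stationary point (GGSP) and the Goldstein Frank–Wolfe stationary point (GFWSP). They found both with $O(d^{3/2}\delta^{-1}\epsilon^{-3})$ queries, and asked for better rates and for lower bounds. Buzaglo & Kornowski (2026) and Li et al. (2026) have since reduced $d^{3/2}$ to $d$, the factor known to be necessary without constraints.

These analyses measure the noise of a two-point gradient estimator by its Euclidean norm, which has order $\sqrt d$. A Frank–Wolfe step sees the noise only through its inner products with feasible directions. We show that the cost of the noise is then controlled by the Gaussian width of $\Omega$. Table 1 summarizes our three results.

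- **Projection-free upper bound.** A GFWSP can be found with $O(d_\Omega\delta^{-1}\epsilon^{-3})$ function queries on every feasible set. The method also uses $\sqrt d$ times fewer linear maximizations than the variance-reduced method of Liu et al.
- **Gradient mapping.** For the GGSP, a local effective dimension $d_r\le d$ replaces $d$ in the $\delta^{-1}\epsilon^{-3}$ term.
- **Lower bound.** We prove a zeroth-order lower bound for the GFWSP, which Buzaglo & Kornowski left open. It is linear in the initial objective gap up to the largest gap that the feasible set allows, and it does not require $\delta$ and $\epsilon$ to be comparable.

*Table 1. Orders of function query (FQO) and linear maximization (LMO) complexities, showing only the dependence on dimension, $\delta$ and $\epsilon$. The lower bound is for the sets and parameters of Corollary 5.4.*

| Criterion | FQO | LMO | Reference |
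|---|---|---|---|
| GFWSP | $d^{3/2}\delta^{-1}\epsilon^{-3}$ | $d\delta^{-1}\epsilon^{-2}$ | Liu et al. (2024) |
| GFWSP | $d\delta^{-1}\epsilon^{-3}$ | $\delta^{-1}\epsilon^{-5}$ | Buzaglo & Kornowski (2026) |
| GFWSP | $d_\Omega\delta^{-1}\epsilon^{-3}$ | $\sqrt d\,\delta^{-1}\epsilon^{-2}$ | **Corollary 5.3** |
| GFWSP, lower bound | $d_\Omega\delta^{-1}\epsilon^{-3}$ | – | **Theorem 4.5** |
| GGSP | $d^{3/2}\delta^{-1}\epsilon^{-3}$ | – | Liu et al. (2024) |
| GGSP | $d\delta^{-1}\epsilon^{-3}$ | – | Li et al. (2026) |
| GGSP | $d_{\delta/3}\delta^{-1}\epsilon^{-3}+d\epsilon^{-2}$ | – | **Corollary 5.5** |

**Paper Organization.** Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 defines the effective dimension and states the lower bound. Section 5 gives the algorithms and their guarantees, Section 6 specializes them to matrix recovery, and Section 7 lists what remains open. The proofs are in the appendices.

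## 2. Related Works

Below, $G$ is the Lipschitz parameter and $\Delta$ is the initial objective gap.

### 2.1. Non-Asymptotic Analysis of Nonconvex Nonsmooth Problems

**Upper Bounds.** Finite-time guarantees for Goldstein stationarity begin with J. Zhang et al. (2020). The online-to-nonconvex conversion of Cutkosky et al. (2023) gives the optimal stochastic first-order rate. Zeroth-order rates were obtained by Lin et al. (2022), and improved by Chen et al. (2023) and Kornowski & Shamir (2024).

Buzaglo & Kornowski (2026) extended the conversion to constrained problems, and Li et al. (2026) extended it to composite problems. Our outer loop is a conversion of the same kind, and the local gap in Definition 4.2 appears in both papers. Buzaglo & Kornowski note that the standard analysis of perturbed-leader methods fails in their conversion, because each loss depends on the current prediction. We avoid this by estimating the gradient before drawing the perturbation and taking many short steps.

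**Lower Bounds.** Cutkosky et al. (2023), Kornowski (2026) and Buzaglo & Kornowski (2026) prove first-order lower bounds. For function values, H. Zhang et al. (2026) prove a bound of order $d\delta^{-1}\epsilon^{-3}$ with queries restricted to a ball. Xia & Yuan (2026) remove that restriction for unconstrained problems. Their bound is linear in $\Delta$ when $\Delta/(G\delta)$ is at most a fixed power of $G/\epsilon$, with constants depending on the power. They ask whether a nonsmooth construction can do better. Theorem 4.5(b) extends the linear range to $\Delta/(G\delta)$ exponential in $G/\epsilon$, with an absolute constant, under a stronger dimension condition.

### 2.2. Dimension Dependence and the Feasible Set

For convex problems, two-point mirror descent can exploit a suitable norm and mirror map (Duchi et al., 2015; Shamir, 2017). For smooth nonconvex problems, sparse gradients allow polylogarithmic dimension dependence (Balasubramanian & Ghadimi, 2018). We need neither sparsity nor a mirror map.

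Perturbed leaders and the be-the-leader argument come from online learning (Kalai & Vempala, 2005). We use the smoothed support function as a potential, following Abernethy et al. (2014). Regret bounds involving the Gaussian width also appear in Hazan (2019).

## 3. Preliminaries

Norms are Euclidean. We write $\mathbb B(x,r)$ for a closed ball and $\Pi_\Omega$ for the projection onto $\Omega$. The vectors $Z,Z'$ are independent standard Gaussians.

### 3.1. Problem Assumptions

We use the assumptions of Liu et al. (2024).

**Assumption 3.1.** The set $\Omega$ is convex and compact, with diameter $B>0$.

**Assumption 3.2.** Each $f(\cdot;\xi)$ is $L(\xi)$-Lipschitz on $\mathbb R^d$, and $\mathbb E[L(\xi)^2]\le G^2$.

Throughout, $0<\delta\le B$, the initial point is $x_0\in\Omega$, and

$$\Delta\ge\max\{F(x_0)-\inf\nolimits_\Omega F,\ G\delta\}.$$

The choice $\Delta=GB$ is always valid. There are two oracles.

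- **FQO.** Given $x\in\mathbb R^d$ and an index $j$, it returns $f(x;\xi^{(j)})$, where $\xi^{(1)},\xi^{(2)},\dots$ are unobserved independent samples. Our methods use each sample twice. Our lower bound allows any reuse.
- **LMO.** Given $v$, it returns a maximizer of $\langle v,\cdot\rangle$ over $\Omega$.

### 3.2. Background for Nonsmooth Analysis

Let $\partial F$ be the Clarke subdifferential (Clarke, 1990). The Goldstein (1977) subdifferential is $\partial_\delta F(x)=\operatorname{conv}\bigcup_{y\in\mathbb B(x,\delta)}\partial F(y)$. The gradient mapping is $\mathcal G(x,g,\gamma)=(x-\Pi_\Omega(x-\gamma g))/\gamma$.

**Definition 3.3** (Liu et al., 2024)**.** A point $x\in\Omega$ is a $(\gamma,\delta,\epsilon)$-GGSP if

$$\min_{g\in\partial_\delta F(x)}\|\mathcal G(x,g,\gamma)\|\le\epsilon,$$

and it is a $(\delta,\epsilon)$-GFWSP if

$$\min_{g\in\partial_\delta F(x)}\max_{u\in\Omega}\langle g,x-u\rangle\le\epsilon.$$

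As in that paper, an algorithm *finds* such a point if the left side is at most $\epsilon$ in expectation.

### 3.3. Randomized Smoothing

Let $F_\rho(x)$ be the average of $F$ over $\mathbb B(x,\rho)$, and let $s$ be uniform on the unit sphere.

**Lemma 3.4** (Flaxman et al., 2005; Lin et al., 2022)**.** *If $F$ is $G$-Lipschitz, then $|F_\rho-F|\le G\rho$, the function $F_\rho$ is differentiable, and*

$$\nabla F_\rho(x)=\frac d\rho\,\mathbb E[F(x+\rho s)s]\in\partial_\rho F(x).$$

Since $\mathbb E|\langle s,e\rangle|\le d^{-1/2}$ for unit vectors $e$, this formula shows that $\nabla F_\rho$ is $(\sqrt dG/\rho)$-Lipschitz. It also shows that

$$\hat g(x;s,\xi)=\frac d{2\rho}\big(f(x+\rho s;\xi)-f(x-\rho s;\xi)\big)s$$

has mean $\nabla F_\rho(x)$.

## 4. The Effective Dimension for Constrained Nonsmooth Optimization

### 4.1. Definitions

The Gaussian width of a compact set $K$ is $w(K)=\mathbb E\max_{u\in K}\langle Z,u\rangle$. It is nonnegative, monotone in $K$ and invariant under translation.

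**Definition 4.1.** For $0<r\le B$, the *effective dimension at scale $r$* is

$$d_r=\sup_{x\in\Omega}\frac{w(\Omega\cap\mathbb B(x,r))^2}{r^2}.$$

We write $d_\Omega=d_B=w(\Omega)^2/B^2$.

Up to a constant, $d_\Omega$ is the stable dimension of Vershynin (2018).

**Definition 4.2.** The *local gap* of a vector $g$ at $x\in\Omega$ is

$$\operatorname{Gap}_r(x,g)=\frac1r\max_{u\in\Omega\cap\mathbb B(x,r)}\langle g,x-u\rangle.$$

Thus $B\operatorname{Gap}_B(x,g)$ is the Frank–Wolfe gap.

### 4.2. Properties and a Lower Bound

The first proposition collects standard width estimates.

**Proposition 4.3.**

*(a) We have $1/(2\pi)\le d_r\le\min\{d,\ d_\Omega B^2/r^2\}$.*

*(b) If $\Omega$ is a polytope with $n$ vertices, then $d_\Omega\le2\ln n$.*

*(c) Let $\Omega$ be a $k$-dimensional Euclidean ball, or a nuclear-norm ball in $\mathbb R^{n_1\times n_2}$ with $k=\max\{n_1,n_2\}$. Then $k/(2\pi)\le d_\Omega\le k$.*

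The local gap also controls the gradient mapping. Part (a) below is essentially Lemma 8.4 of Buzaglo & Kornowski (2026), and the shift in part (b) is due to Li et al. (2026).

**Proposition 4.4.** *Let $x\in\Omega$, $g,\tilde g\in\mathbb R^d$ and $\gamma>0$.*

*(a) We have $\|\mathcal G(x,g,\gamma)\|\le r/\gamma+\operatorname{Gap}_r(x,g)$.*

*(b) If $x^+$ minimizes $\langle\tilde g,\cdot\rangle$ over $\Omega\cap\mathbb B(x,r)$, then $\|\mathcal G(x^+,g,\gamma)\|\le\operatorname{Gap}_r(x,g)+2\|\tilde g-g\|$.*

Our lower bound applies whenever a projection of $\Omega$ contains a ball.

**Theorem 4.5.** *There are absolute constants $c,C>0$ with the following property. Let $\Delta\ge G\delta$, $r_0>0$ and $k\le d$ satisfy*

$$\epsilon\le\frac{c\,Gr_0}{\ln(2\Delta/(G\delta))},\qquad k\ge C\Big(\frac{\Delta r_0}{\delta\epsilon}+\frac{\Delta^2}{G^2\delta^2}\Big)\ln\frac{kGr_0}{\epsilon}.\tag{2}$$

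*Consider any randomized algorithm that makes at most $c\,k\Delta G^2r_0^3\delta^{-1}\epsilon^{-3}$ FQO calls.*

*(a) Suppose that $\delta\le cr_0$ and $\Delta\le Gr_0$. Suppose also that the orthogonal projection of $\Omega-x_0$ onto some $k$-dimensional subspace contains that subspace's centered ball of radius $r_0$. Then there is an instance satisfying Assumption 3.2 and $F(x_0)-\inf_{\mathbb R^d}F\le\Delta$ on which, with probability at least $0.9$, the output is not a $(\delta,2\epsilon)$-GFWSP.*

*(b) For the unconstrained problem, take $r_0=1$ and $k=d$. Then there is such an instance on which, with probability at least $0.9$, the output $x$ has $\min_{g\in\partial_\delta F(x)}\|g\|>2\epsilon$.*

## 5. Zeroth-Order Stochastic Methods

Our method runs $S$ epochs of $M$ steps. On average, each epoch evaluates $N$ two-point estimators. We allow $N<M$, in which case some steps make no function query.

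### 5.1. A Thinned Zeroth-Order Gradient Estimator

> **Algorithm 1:** $v=\text{TH-SGrad}(y)$
>
> 1. Set $b=\lceil N/M\rceil$ and $p=N/(Mb)$.
> 2. Draw independent $\zeta_1,\dots,\zeta_b\sim\text{Bernoulli}(p)$.
> 3. Return $v=\frac1N\sum_{i:\zeta_i=1}\hat g(y;s_i,\xi_i)$, using fresh independent $s_i$ and $\xi_i$.

The next lemma replaces the usual variance bound. The dimension $d$ does not appear in it.

**Lemma 5.1.** *Let $K$ be convex and compact, let $\lambda>0$, and put $\Phi(\theta)=\mathbb E\max_{u\in K}\langle\theta+\lambda Z,u\rangle$. The output of Algorithm 1 has mean $\nabla F_\rho(y)/M$, and for every $\theta$,*

$$\mathbb E\,\Phi\big(\theta\pm(v-\mathbb Ev)\big)\le\Phi(\theta)+\frac{21G^2w(K)}{2\lambda NM}.$$

### 5.2. A Zeroth-Order Perturbed Frank–Wolfe Algorithm

> **Algorithm 2:** ZOPFW
>
> **Input:** $x_0\in\Omega$, $r\in(0,B]$, $\eta\in(0,1]$, $\rho>0$ and positive integers $S,M,N$. Set $\lambda=3G/\sqrt N$.
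>
> For $j=0,\dots,S-1$:
>
> 1. Set $y_0=x_j$ and $\theta_0=0$.
> 2. For $t=1,\dots,M$:
>    - Set $\theta_t=\theta_{t-1}-\text{TH-SGrad}(y_{t-1})$.
>    - Draw a fresh standard Gaussian vector $Z_t$.
>    - Let $u_t$ maximize $\langle\theta_t+\lambda Z_t,u\rangle$ over $u\in\Omega\cap\mathbb B(x_j,r)$.
>    - Set $y_t=y_{t-1}+\frac\eta M(u_t-x_j)$.
> 3. Set $x_{j+1}=y_M$.
>
> **Return** $x_R$, with $R$ uniform on $\{0,\dots,S-1\}$.

When $r=B$, computing $u_t$ is one LMO call. Let $\bar g_j=\frac1M\sum_{t=1}^M\nabla F_\rho(y_{t-1})$ be the average smoothed gradient in epoch $j$.

**Theorem 5.2.** *Under Assumptions 3.1 and 3.2, all iterates of Algorithm 2 lie in $\Omega$. Moreover, $\bar g_R\in\partial_{\eta r+\rho}F(x_R)$ and*

$$\mathbb E\operatorname{Gap}_r(x_R,\bar g_R)\le\frac{\Delta+2G\rho}{\eta rS}+13G\sqrt{\frac{d_r}N}+\frac{\sqrt d\,G\eta r}{2\rho M}.$$

Only the last term contains $d$. It is controlled by $M$, which does not affect the expected number of function queries.

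**Corollary 5.3.** *For $0<\epsilon\le GB$, Algorithm 2 with $r=B$ finds a $(\delta,\epsilon)$-GFWSP using*

$$O\Big(\frac{d_\Omega\Delta G^2B^3}{\delta\epsilon^3}\Big)\ \text{FQO calls}\qquad\text{and}\qquad O\Big(\frac{\sqrt d\,\Delta GB^2}{\delta\epsilon^2}\Big)\ \text{LMO calls}.$$

Appendix C.2 gives the parameters, and a cap that makes the query counts hold on every run. Any known upper bound on the effective dimension may be used in its place.

With $\Delta=GB$, the two counts are $O(d_\Omega G^3B^4\delta^{-1}\epsilon^{-3})$ and $O(\sqrt dG^2B^3\delta^{-1}\epsilon^{-2})$. Corollary 5.9 of Liu et al. (2024) has $d^{3/2}$ in place of $d_\Omega$, and $d$ in place of $\sqrt d$. Theorem 6.2 of Buzaglo & Kornowski (2026) has $d$ in place of $d_\Omega$. Their batched method makes $O(\Delta G^4B^5\delta^{-1}\epsilon^{-5})$ LMO calls, which is smaller than our LMO count only when $d\gtrsim(GB/\epsilon)^6$.

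**Corollary 5.4.** *Let $\Omega$ and $k$ be as in Proposition 4.3(c), and let $x_0$ be the center of $\Omega$. Suppose that $G\delta\le\Delta\le GB$, that $\delta\le cB/2$, and that (2) holds with $r_0=B/2$. Then the minimax number of FQO calls needed to find a $(\delta,\epsilon)$-GFWSP is*

$$\Theta\Big(\frac{d_\Omega\Delta G^2B^3}{\delta\epsilon^3}\Big).$$

### 5.3. Guarantees for the Gradient Mapping

For $r<B$, the point $u_t$ solves a linear problem over $\Omega$ intersected with a ball. This needs more than one LMO call in general, but it uses no function queries.

**Corollary 5.5.** *Let $0<\epsilon\le G$.*

*(a) If $\gamma\ge\delta/\epsilon$, then Algorithm 2 with $r=\min\{B,\gamma\epsilon/3\}$ finds a $(\gamma,\delta,\epsilon)$-GGSP using $O(d_r\Delta G^2\delta^{-1}\epsilon^{-3})$ FQO calls.*

*(b) Algorithm 2 with $r=\delta/3$, followed by one shift as in Proposition 4.4(b), finds a $(\gamma,\delta,\epsilon)$-GGSP for all $\gamma>0$ at once, using*

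$$O\big(d_{\delta/3}\Delta G^2\delta^{-1}\epsilon^{-3}+dG^2\epsilon^{-2}\big)\ \text{FQO calls}.$$

Both bounds are always $O(d\Delta G^2\delta^{-1}\epsilon^{-3})$. On the $\ell_1$ ball, $d_r\le2(B/r)^2\ln(2d)$. There the first bound is logarithmic in $d$, and the second is polynomial in $d$ only through its additive term.

## 6. Application to Robust Low-Rank Matrix Recovery

Liu et al. (2024) test their methods on a nonconvex nonsmooth loss over a nuclear-norm ball in $\mathbb R^{n_1\times n_2}$. On this set, the dimension factor is $(n_1n_2)^{3/2}$ in their GFWSP bound and $n_1n_2$ in the best previous bound. Corollary 5.3 reduces it to $\max\{n_1,n_2\}$, which is optimal in the range of Corollary 5.4.

For their $6040\times3952$ MovieLens instance, these three factors are about $1.2\times10^{11}$, $2.4\times10^7$ and $6.0\times10^3$. This compares worst-case bounds without their absolute constants. We report no experiments.

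## 7. Conclusion

The ambient dimension in the zeroth-order complexity of Goldstein Frank–Wolfe stationarity can be replaced by $d_\Omega$ on every feasible set. The resulting rate is optimal on high-dimensional Euclidean and nuclear-norm balls.

We have not shown that it is optimal on each individual set. In particular, Theorem 4.5 does not match it on the $\ell_1$ ball. We also leave open whether the additive term in Corollary 5.5(b) is necessary, and how few LMO calls are compatible with our query bound.

## References

Abernethy, J., Lee, C., Sinha, A., and Tewari, A. Online linear optimization via smoothing. *COLT*, 2014.

Balasubramanian, K. and Ghadimi, S. Zeroth-order nonconvex stochastic optimization: Handling constraints, high-dimensionality and saddle-points. arXiv:1809.06474, 2018.

Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

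Buzaglo, G. and Kornowski, G. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Chen, L., Xu, J., and Luo, L. Faster gradient-free algorithms for nonsmooth nonconvex stochastic optimization. *ICML*, 2023.

Clarke, F. H. *Optimization and Nonsmooth Analysis*. SIAM, 1990.

Cutkosky, A., Mehta, H., and Orabona, F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

Duchi, J. C., Jordan, M. I., Wainwright, M. J., and Wibisono, A. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Transactions on Information Theory*, 2015.

Flaxman, A., Kalai, A., and McMahan, H. B. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.

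Goldstein, A. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 1977.

Hazan, E. *Introduction to Online Convex Optimization*. arXiv:1909.05207, 2019, as later revised.

Kalai, A. and Vempala, S. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

Kornowski, G. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

Kornowski, G. and Shamir, O. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*, 2024.

Li, M., Tsuchiya, T., and Yamanishi, K. Composite online-to-nonconvex conversion with optimal oracle complexity. arXiv:2610.12328, 2026.

Lin, T., Zheng, Z., and Jordan, M. I. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *NeurIPS*, 2022.

Liu, Z., Chen, C., Luo, L., and Low, B. K. H. Zeroth-order methods for constrained nonconvex nonsmooth stochastic optimization. *ICML*, 2024.

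Pisier, G. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

Shamir, O. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Xia, Y. and Yuan, X.-T. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., and Lin, Z. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.

Zhang, J., Lin, H., Jegelka, S., Sra, S., and Jadbabaie, A. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

---

Appendix A proves Lemma 5.1. Appendix B proves the results of Section 4, including the lower bound. Appendix C analyzes Algorithm 2.

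## A. Supporting Lemmas

Fix $K$ and $\lambda$ as in Lemma 5.1. Let $h(\theta)=\max_{u\in K}\langle\theta,u\rangle$, so that $\Phi(\theta)=\mathbb Eh(\theta+\lambda Z)$. The function $\Phi$ is convex and smooth, and its derivatives of each positive order are bounded. Also $\Phi\ge h$ by Jensen's inequality, and $\Phi(0)=\lambda w(K)$.

We say that a centered random vector $Y$ has *cost at most $q$* if

$$\mathbb E\Phi(\theta+tY)\le\Phi(\theta)+\frac{t^2q\,w(K)}{2\lambda}\qquad\text{for all }\theta\in\mathbb R^d,\ t\in\mathbb R.$$

Costs scale quadratically, and they add under conditioning. That is, suppose $Y_1$ is $\mathcal F$-measurable with cost at most $q_1$, and $Y_2$ has cost at most $q_2$ given $\mathcal F$. Then $Y_1+Y_2$ has cost at most $q_1+\mathbb Eq_2$.

**Lemma A.1.** *(a) If the scalar $a$ is independent of $Z'$, then $aZ'$ has cost at most $\mathbb Ea^2$. (b) Every centered $Y$ has cost at most $\mathbb E\|Y\|^2$.*

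*Proof.* For fixed $a$, the vector $\lambda Z+aZ'$ has the law of $\sqrt{\lambda^2+a^2}\,Z$. Since $h$ is sublinear,

$$\mathbb E\Phi(\theta+aZ')\le\Phi(\theta)+\big(\sqrt{\lambda^2+a^2}-\lambda\big)w(K)\le\Phi(\theta)+\frac{a^2w(K)}{2\lambda}.$$

Replacing $a$ by $ta$ and averaging proves (a).

Letting $a\to0$ gives $\operatorname{tr}\nabla^2\Phi\le w(K)/\lambda$. Since $\nabla^2\Phi\succeq0$, it follows that $\nabla^2\Phi\preceq(w(K)/\lambda)I$. Taylor's theorem proves (b). ∎

In the two-point estimator, the scalar factor depends on the direction. We separate the two with the rotation argument of Maurey and Pisier (Pisier, 1986).

**Lemma A.2.** *Fix $y$ and $\xi$. Write $L=L(\xi)$ and $\hat g=\hat g(y;s,\xi)$. Then $\hat g-\mathbb E_s\hat g$ has cost at most $2\pi^2L^2$, and $\mathbb E_s\|\hat g\|^2\le2dL^2$.*

*Proof.* On the unit sphere, define

$$a(s)=\frac{f(y+\rho s;\xi)-f(y-\rho s;\xi)}{2\rho}.$$

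This function is odd, $L$-Lipschitz and bounded by $L$. Extend it to $\mathbb R^d$ by $a(\alpha s)=\alpha a(s)$ for $\alpha\ge0$. For $\alpha\ge\alpha'\ge0$ and unit vectors $s,s'$,

$$|a(\alpha s)-a(\alpha's')|\le L(\alpha-\alpha')+L\alpha'\|s-s'\|\le\sqrt2L\|\alpha s-\alpha's'\|,$$

because $\|\alpha s-\alpha's'\|^2=(\alpha-\alpha')^2+\alpha\alpha'\|s-s'\|^2$. As $\mathbb Ea(Z)=0$, the Gaussian Poincaré inequality gives $\mathbb Ea(Z)^2\le2L^2$.

Take $s=Z/\|Z\|$, which is independent of $\|Z\|$. Since $\hat g=d\,a(s)s$, we obtain

$$\mathbb E\|\hat g\|^2=d\,\mathbb Ea(Z)^2\le2dL^2.$$

Moreover, $\hat g=\mathbb E[V(Z)\mid s]$ for $V(z)=a(z)z$.

Let $\Psi(\cdot)=\Phi(\theta+t\,\cdot)$. Two applications of Jensen's inequality give

$$\mathbb E\Psi(\hat g-\mathbb E\hat g)\le\mathbb E\Psi(V(Z)-V(Z')).$$

Put $Z_\tau=Z\sin\tau+Z'\cos\tau$, and let $\dot Z_\tau$ be its derivative in $\tau$. For each $\tau$, the pair $(Z_\tau,\dot Z_\tau)$ has the law of $(Z,Z')$. The map $V$ is locally Lipschitz. By the theorems of Rademacher and Fubini, it is almost surely differentiable at $Z_\tau$ for almost every $\tau$. Hence

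$$V(Z)-V(Z')=\int_0^{\pi/2}DV(Z_\tau)\dot Z_\tau\,d\tau.$$

Jensen's inequality over $\tau$, followed by convexity, gives

$$\begin{aligned}\mathbb E\Psi(V(Z)-V(Z'))&\le\mathbb E\Psi\Big(\frac\pi2\big[a(Z)Z'+\langle\nabla a(Z),Z'\rangle Z\big]\Big)\\&\le\tfrac12\mathbb E\Psi\big(\pi a(Z)Z'\big)+\tfrac12\mathbb E\Psi\big(\pi\langle\nabla a(Z),Z'\rangle Z\big).\end{aligned}$$

Given $Z$, the scalar $\langle\nabla a(Z),Z'\rangle$ is a centered Gaussian with variance at most $2L^2$. Raising that variance to $2L^2$ can only increase the expectation of a convex function. The last expectation is therefore at most $\mathbb E\Psi(\sqrt2\pi Lz_0Z)$, where $z_0\sim\mathcal N(0,1)$ is independent of $Z$.

By Lemma A.1(a), both $\pi a(Z)Z'$ and $\sqrt2\pi Lz_0Z$ have cost at most $2\pi^2L^2$. ∎

**Proof of Lemma 5.1.** Put $g=\nabla F_\rho(y)$ and $g_\xi=\mathbb E_s\hat g(y;s,\xi)$. Lemma 3.4, applied to $f(\cdot;\xi)$, gives $\|g_\xi\|\le L(\xi)$. For $\zeta\sim\text{Bernoulli}(p)$, write

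$$\zeta\hat g-pg=(\zeta g_\xi-pg)+\zeta(\hat g-g_\xi).$$

The first term has cost at most $pG^2$ by Lemma A.1(b). Given $(\zeta,\xi)$, the second has cost at most $2\pi^2\zeta L(\xi)^2$ by Lemma A.2. Their sum therefore has cost at most $(1+2\pi^2)pG^2\le21pG^2$.

Finally, $\mathbb Ev=bpg/N=g/M$, and $v-\mathbb Ev$ is $1/N$ times a sum of $b$ independent copies of $\zeta\hat g-pg$. Its cost is at most $21bpG^2/N^2=21G^2/(NM)$. ∎

## B. Properties of the Effective Dimension and the Lower Bound

### B.1. Proof of Proposition 4.3

(a) If $x$ is an endpoint of a diameter, then $\Omega\cap\mathbb B(x,r)$ contains a segment of length $r$, whose width is $r/\sqrt{2\pi}$. The upper bounds follow from monotonicity and $w(\mathbb B(x,r))\le r\sqrt d$.

(b) Move one vertex to the origin. Then $w(\Omega)$ is the expected maximum of $n$ centered Gaussians of variance at most $B^2$, which is at most $B\sqrt{2\ln n}$.

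(c) A $k$-dimensional ball of radius $B/2$ has width between $\frac B2\sqrt{2k/\pi}$ and $\frac B2\sqrt k$. The nuclear-norm ball of diameter $B$ contains such a ball, supported on one row or column. Its width is $\frac B2\mathbb E\|Z\|_{\rm op}$, and $\mathbb E\|Z\|_{\rm op}\le\sqrt{n_1}+\sqrt{n_2}$ (Vershynin, 2018, Theorem 7.3.1). ∎

### B.2. Proof of Proposition 4.4

(a) Write $\mathcal G=\mathcal G(x,g,\gamma)$. Optimality of the projection gives $\langle g,\mathcal G\rangle\ge\|\mathcal G\|^2$. If $\gamma\|\mathcal G\|>r$, then $x-r\mathcal G/\|\mathcal G\|\in\Omega$, so $\operatorname{Gap}_r(x,g)\ge\|\mathcal G\|$. Otherwise $\|\mathcal G\|\le r/\gamma$.

(b) The point $x\in\Omega$ is interior to $\mathbb B(x,r)$, so the sum rule for normal cones applies. It gives $-\tilde g=n+e$, where $n$ is normal to $\Omega$ at $x^+$ and $e$ is normal to the ball at $x^+$. Hence

$$r\operatorname{Gap}_r(x,\tilde g)=\langle n+e,x^+-x\rangle\ge r\|e\|.$$

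Since $x^+=\Pi_\Omega(x^++\gamma n)$ and projections are nonexpansive,

$$\|\mathcal G(x^+,g,\gamma)\|\le\|g+n\|\le\|g-\tilde g\|+\operatorname{Gap}_r(x,\tilde g).$$

The claim follows because $\operatorname{Gap}_r(x,\cdot)$ is $1$-Lipschitz. ∎

### B.3. Proof of Theorem 4.5

The instance has two blocks of variables. The block $z$ records progress along hidden directions $u_1,\dots,u_T$. The direction $u_i$ becomes visible when the block $y$ approaches a hidden vector $v_i$, which must be estimated from noisy linear measurements.

Hiding a chain by a random rotation follows Carmon et al. (2020), and a chain gated by a second block is used by Xia & Yuan (2026). The new ingredient is the nonsmooth progress function $P$ below. It fits $T$ stages into a ball of radius $O(1+T/\sigma)$ with Lipschitz constant $\sigma$. The usual chain needs both quantities to be of order $\sqrt T$.

Notation in this subsection is local.

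#### B.3.1. The normalized instance

Fix integers $1\le T\le n$ and a number $\sigma>1$ with $\sigma\ge\log_2(2+T/\sigma)$. Set

$$m=150(2+T/\sigma),\qquad R_0=50m,\qquad\kappa=\min\{1,m/\sqrt T\}.$$

Let $U=(u_1,\dots,u_T)$ have orthonormal columns in $\mathbb R^n$, and let $v_1,\dots,v_T\in\mathbb R^n$.

We write $[t]_a^b$ for $t$ clipped to $[a,b]$, and $\Pi_a$ for the projection onto $\mathbb B(0,a)$. We put $\hat y=y/\|y\|$, with $\hat0=0$. The vector $\beta_{\ge l}$ is $\beta$ with its first $l-1$ entries set to zero. For $z\in\mathbb R^n$, define

$$b=U^\top z,\qquad\beta=(b-\kappa\mathbf1)_+,\qquad\nu=(-b-\mathbf1)_+,\qquad t_l=\|\beta_{\ge l}\|,$$

with $t_0=\infty$ and $t_{T+1}=0$. The progress function and the stage weights are

$$P(z)=\min_{a\ge0}\Big\{\sigma a+\sum_{l=1}^T\big([t_l-a]_1^5-1\big)\Big\},\qquad\omega_i(z)=\big[\min\{t_{i-1}-3,\ 3-t_i\}\big]_0^1.$$

Let $\chi(y)=\frac12\|y\|^2$ for $\|y\|\le3$, and $\chi(y)=3\|y\|-\frac92$ otherwise. Define

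$$Q(y,z)=\chi(y)+\|\nu\|-\sum_{i=1}^T\omega_i(z)\Big(\langle v_i,\Pi_3y\rangle+\tfrac1{30}\big(\tfrac12-\|y-v_i\|\big)_+[b_i]_{-3}^3\Big),$$

$$H(y,z)=Q(y,\Pi_{R_0}z)-1600P(\Pi_{R_0}z)+6500\sigma(\|z\|-R_0)_+.$$

A sample is $\xi=(\xi_1,\dots,\xi_T)$ with independent $\xi_i\sim\mathcal N(0,\sigma^2I/n)$. The sample function, whose mean is $H$, is

$$H(y,z;\xi)=H(y,z)-\sum_{i=1}^T\omega_i(\Pi_{R_0}z)\langle\xi_i,\Pi_3y\rangle.$$

**Lemma B.1.** *Suppose that $\|v_i\|\le2$ for all $i$. Then $Q$ is $21$-Lipschitz, $P$ is $\sigma$-Lipschitz, and $H(0)-\inf H\le10^4T$. Moreover, $\mathbb E[\operatorname{Lip}(H(\cdot;\xi))^2]\le(10^4\sigma)^2$.*

*Proof.* Each $t_l$ and each $\omega_i$ is $1$-Lipschitz. Since $t_l$ is nonincreasing in $l$, at most one $\omega_i$ is nonzero at any point. The sum in $Q$ therefore has at most twice the Lipschitz constant of one summand. The factor multiplying $\omega_i$ is bounded by $6.05$ and is $2.12$-Lipschitz. Hence

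$$\operatorname{Lip}(Q)\le3+1+2(6.05+2.12)<21.$$

Replacing $a$ by $a+\|z-z'\|$ shows that $P(z')\le P(z)+\sigma\|z-z'\|$. The bound on the gap follows from $H(0)=0$, $Q\ge-7$ and $0\le P\le4T$.

It follows that $H$ is $8121\sigma$-Lipschitz. The noise term is $8\max_i\|\xi_i\|$-Lipschitz. From $\mathbb Ee^{\|Z\|^2/4}=2^{n/2}$ and Jensen's inequality,

$$\mathbb E\max_i\|\xi_i\|^2\le\frac{4\sigma^2}n\ln(T2^{n/2})\le4\sigma^2.$$

Minkowski's inequality completes the proof. ∎

#### B.3.2. No stationary point precedes the last stage

**Lemma B.2.** *Suppose that $\|v_i\|\le2$ for all $i$. Let $x=(y,z)$ satisfy $\langle u_T,\Pi_{R_0}z\rangle\le\kappa$. Then every $g\in\partial_{1/100}H(x)$ satisfies*

$$\|g\|\ge\frac1{22800},\qquad\langle g,x\rangle\ge-(R_0+5)\|g\|.$$

*Proof.* The Clarke subdifferential is the convex hull of limits of gradients taken outside any fixed null set (Clarke, 1990, Theorem 2.5.1). So it suffices to prove linear inequalities for $\nabla H(x')$ at almost every $x'=(y',z')\in\mathbb B(x,1/50)$. Primed quantities are evaluated at $x'$, and unprimed ones at $x$.

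**Step 1: distant points.** If $\|y\|>4$, then

$$\langle\nabla_yH(x'),\hat y\rangle\ge3\langle\hat y',\hat y\rangle-2\ge0.$$

If $\|z\|>R_0+1$, then

$$\langle\nabla_zH(x'),\hat z\rangle\ge3250\sigma-1621\sigma\ge1.$$

Using Cauchy–Schwarz on any block below its threshold proves the second claim. The last display also proves the first claim when $\|z\|>R_0+1$.

From now on, let $\|z\|\le R_0+1$. The hypothesis gives $t_T\le1/R_0$, so the index $I=\min\{l:t_l<3\}$ is at most $T$.

**Step 2: a common direction.** Let $J=\lceil\log_2(2+T/\sigma)\rceil$, and let $\tau$ range over $\{\frac12,1,2,\dots,2^J\}$. Define $\beta^\tau\ge0$ by

$$(\beta^\tau_l)^2=\min\{\tau,t_l\}^2-\min\{\tau,t_{l+1}\}^2.$$

Then $\beta^\tau\le\beta$ entrywise, and $\|\beta^\tau_{\ge l}\|=\min\{\tau,t_l\}$. Put $m_\tau=m$ for $\tau\le2$, and $m_\tau=m/\sigma$ otherwise. With $e_I$ the $I$th coordinate vector, set

$$p=\kappa\mathbf1+m(e_I+\hat\nu)+\sum_\tau(25\tau+5m_\tau)\frac{\beta^\tau}\tau.$$

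We have $\kappa\sqrt T\le m$ and $\sum_\tau25\tau\le m$. Since $J-1\le\sigma$, we also have $\sum_\tau5m_\tau\le20m$. Hence $\|p\|\le24m$.

Define $D=(D_y,D_z)$ by $D_z=Up-z$ and

$$D_y=\begin{cases}0,&\|y-v_I\|<1/4,\\m(v_I-y)/\|v_I-y\|,&\|y-v_I\|\ge1/4\text{ and }\|y\|\le5/2,\\-m\hat y,&\|y\|>5/2.\end{cases}$$

Then $\|D\|\le76m$. A dot will denote the derivative at $x'$ along $D$. We show that $\dot H\le-m/300$ almost everywhere, which gives $\|g\|\ge1/(300\cdot76)$.

**Step 3: the progress function increases.** Suppose that $t_l'\in[2\tau,4\tau]$. Then $\tau\le t_l\le5\tau$, and

$$\langle\beta'_{\ge l},\beta^\tau\rangle\ge\tau^2-\tau/50\ge\tau t_l'/5.$$

Entrywise, $U^\top D_z\ge-\beta+(25\tau+5m_\tau)\beta^\tau/\tau$. Therefore

$$\dot t_l=\frac{\langle\beta'_{\ge l},U^\top D_z\rangle}{t_l'}\ge-t_l+5\tau+m_\tau\ge m_\tau.$$

In particular, $\dot t_l\ge m$ if $t_l'\in[1,5]$, and $\dot t_l\ge m/\sigma$ if $t_l'\in[1,5+4T/\sigma]$.

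Let $a$ attain the minimum in $P(z')$, so that $a\le4T/\sigma$. We bound $P(z'-sD_z)$ from above for small $s>0$.

- If $a>0$, use the candidate $a-s\mu$, where $0<\mu<m/\sigma$. Terms with $t_l'-a\notin[1,5]$ are unchanged. The other terms do not increase, because $\dot t_l>\mu$. Hence $P(z'-sD_z)\le P(z')-s\sigma\mu$. Letting $\mu\uparrow m/\sigma$ gives $\dot P\ge m$.
- If $a=0$, use the candidate $0$. No term increases, and each term with $t_l'\in(1,5)$ decreases at rate at least $m$.

Thus $\dot P\ge0$ always, and $\dot P\ge m$ if some $t_l'$ lies in $(1,5)$.

**Step 4: the derivative of $H$.** There are three cases.

*Case 1: $\|z'\|>R_0$.* Here $\langle\hat z',D_z\rangle\le24m-R_0+\frac1{50}\le-25m$. Therefore

$$\dot H\le(1621\cdot76-6500\cdot25)\sigma m\le-m.$$

*Case 2: $\|z'\|<R_0$ and some $t_l'\in(1,5)$.* Then $\dot H\le21\cdot76m-1600m\le-m$.

*Case 3: $\|z'\|<R_0$ and no $t_l'\in(1,5)$.* Then $t_I'\le1$ and $t_{I-1}'\ge5$. So $\omega_I=1$ near $z'$, and $b_I'\le2$. By Step 3, $\dot H\le\dot Q$.

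We have $\nabla_zQ(x')=-U\psi$, where

$$\psi=\hat\nu'+\tfrac1{30}\big(\tfrac12-\|y'-v_I\|\big)_+\mathbb 1\{b_I'>-3\}\,e_I\ge0.$$

The entries of $b$ are negative on the support of $\nu'$, and $b_I\le3$. Hence $\langle\psi,b\rangle\le1$, which gives

$$\langle\nabla_zQ(x'),D_z\rangle\le1-m\langle\psi,e_I+\hat\nu\rangle\le1.\tag{3}$$

First suppose that $\|y-v_I\|<1/4$, so that $D_y=0$.

- If $b_I\ge-2$, then $\psi_I\ge1/150$.
- If $b_I<-2$, then $\|\nu\|>1$ and $\|\nu'-\nu\|\le1/50$, so $\langle\hat\nu',\hat\nu\rangle\ge1/2$.

In both cases, (3) gives $\dot Q\le1-m/150$.

Now suppose that $\|y-v_I\|\ge1/4$. Let $\Gamma$ be the gradient of $\chi-\langle v_I,\Pi_3\,\cdot\rangle$ at $y'$.

- If $\|y\|\le5/2$, then $\Gamma=y'-v_I$, so $\langle\Gamma,D_y\rangle\le-0.23m$.
- If $\|y\|>5/2$, then $\langle\Gamma,\hat y'\rangle\ge0.48$, $\|\Gamma\|\le5$ and $\|\hat y-\hat y'\|\le0.016$. So $\langle\Gamma,D_y\rangle\le-0.4m$.

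The remaining term of $Q$ is $0.1$-Lipschitz in $y$. Together with (3), this gives $\dot Q\le1-0.13m$.

Since $m\ge300$, every case gives $\dot H\le-m/300$. ∎

#### B.3.3. The cost of reaching the last stage

**Lemma B.3.** *Let $n_0=\lfloor n\sigma^2/4\rfloor$. Suppose that $n\ge C_1(T+T^2/\sigma^2)\ln(2n\sigma)$ for a large enough absolute constant $C_1$. For every randomized algorithm making fewer than $Tn_0$ queries to $H(\cdot;\xi)$, there are $U$ and $v_1,\dots,v_T\in\mathbb B(0,2)$ such that the output satisfies $\langle u_T,\Pi_{R_0}z\rangle\le\kappa$ with probability at least $0.9$.*

*Proof.* Draw $U$ uniformly, and draw $v_i\sim\mathcal N(0,I/n)$ independently. Fix the algorithm's random seed. Pad the run and treat the output as query number $Tn_0$. Split the queries into $T$ consecutive phases of length $n_0$.

Consider a *simulated run* in which each answer in phase $i$ is computed with $b_i,\dots,b_T$ replaced by zero. Then $\omega_j=0$ for $j>i$. Call a query $(y,z)$ in phase $i$ *quiet* if

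$$|\langle u_j,\Pi_{R_0}z\rangle|\le\kappa\ \text{ for all }j\ge i,\qquad\|y-v_i\|\ge\tfrac12.$$

For a quiet query, $\beta_j=\nu_j=0$ for $j\ge i$, and the coefficient of $[b_i]_{-3}^3$ vanishes. Its simulated and true answers therefore agree. If every simulated query is quiet, the two runs coincide and the output has the required property.

Fix one query in phase $i$ of the simulated run. We bound the probability that it is not quiet.

*Hidden directions.* The query is a function of $u_1,\dots,u_{i-1}$, the vectors $v_j$ and the samples. Given these, each $u_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. A uniform unit vector $u\in\mathbb R^{n'}$ satisfies $\Pr(\langle u,e\rangle\ge t)\le e^{-n't^2/2}$ for each unit vector $e$ (Ball, 1997, Lemma 2.2). So the first condition fails with probability at most

$$2T\exp\big(-(n-T)\kappa^2/(2R_0^2)\big).$$

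*Hidden vector.* Condition on all the randomness except $v_i$ and the $i$th components $\xi_i^{(j)}$ of the samples. Earlier phases do not involve these variables. In phase $i$, they enter each answer only through $\langle v_i+\xi_i^{(j)},\Pi_3y\rangle$. Reveal these measurements to the algorithm.

For each sample separately, apply Gram–Schmidt to the directions $\Pi_3y$ in the order they are used. Each query then yields at most one new measurement, along a unit vector $e$ determined by the past. Given $v_i$ and the past, that measurement has law $\mathcal N(\langle v_i,e\rangle,\sigma^2/n)$.

By Bayes' rule, the posterior of $v_i$ just before our query is Gaussian with precision matrix $n(I+\sigma^{-2}\sum ee^\top)$, where the sum has at most $n_0$ terms. This matrix has trace at most $5n^2/4$, so its determinant is at most $(5n/4)^n$. The posterior density is therefore at most $(5n/(8\pi))^{n/2}$.

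A ball of radius $1/2$ has volume at most $(\pi e/(2n))^{n/2}$. Hence the second condition fails with probability at most $(5e/16)^{n/2}\le e^{-n/13}$.

*Union bound.* We also have $\Pr(\|v_i\|>2)\le2^{n/2}e^{-n}\le e^{-n/2}$. The probability that some query is not quiet, or that some $\|v_i\|>2$, is thus at most

$$Tn_0\Big(2Te^{-(n-T)\kappa^2/(2R_0^2)}+e^{-n/13}\Big)+Te^{-n/2}.$$

Since $R_0^2/\kappa^2=2500\max\{m^2,T\}=O(T+T^2/\sigma^2)$, this is at most $0.1$ when $C_1$ is large. Averaging over the seed, $U$ and $v$ yields a fixed instance as claimed. ∎

#### B.3.4. Rescaling

Let $n=\lfloor k/2\rfloor$. Let $A\in\mathbb R^{2n\times d}$ have orthonormal rows lying in the given subspace, which is all of $\mathbb R^d$ in part (b). Set

$$\ell=100\delta,\qquad\alpha=\frac{10^5\epsilon}{r_0},\qquad\sigma=\frac G{10^4\alpha},\qquad T=\Big\lfloor\frac{\Delta}{10^9\alpha\ell}\Big\rfloor.$$

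Define $f(x;\xi)=\alpha\ell\,H(\bar x;\xi)$, where $\bar x=A(x-x_0)/\ell$.

Since $\Delta\ge G\delta$, we have $T\ge\lfloor10^{-7}\sigma\rfloor$. We also have $T/\sigma\le\Delta/(G\delta)$. For small $c$, the first condition in (2) therefore gives $T\ge1$ and $\sigma\ge\log_2(2+T/\sigma)$. For large $C$, the second condition gives the hypothesis of Lemma B.3.

The number $Tn_0$ is at least an absolute constant times $k\Delta G^2r_0^3\delta^{-1}\epsilon^{-3}$. It thus exceeds the algorithm's budget when $c$ is small.

Choose $U$ and $v$ by Lemma B.3. Lemma B.1 shows that Assumption 3.2 holds and that $F(x_0)-\inf F\le\Delta$. With probability at least $0.9$, Lemma B.2 applies at $\bar x$, where $x$ is the output. By the chain rule (Clarke, 1990, Theorem 2.3.10), each element of $\partial_\delta F(x)$ has the form $\alpha A^\top g$ with $g\in\partial_{1/100}H(\bar x)$.

In part (b), such an element has norm at least $\alpha/22800>2\epsilon$.

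In part (a), we have $\ell T/\sigma\le10^{-5}\Delta/G\le10^{-5}r_0$. For small $c$, this gives

$$\ell(R_0+5)\le15005\ell+0.075r_0\le r_0/2.$$

Since $A(\Omega-x_0)\supseteq\mathbb B(0,r_0)$, Lemma B.2 yields

$$\max_{u\in\Omega}\langle\alpha A^\top g,x-u\rangle\ge\alpha\ell\langle g,\bar x\rangle+\alpha r_0\|g\|\ge\frac{\alpha r_0\|g\|}2>2\epsilon.\qquad∎$$

## C. Convergence Analysis of the ZOPFW Method

### C.1. Proof of Theorem 5.2

Fix an epoch and condition on everything before it. Write

$$x=x_j,\qquad\bar g=\bar g_j,\qquad K=\Omega\cap\mathbb B(x,r),\qquad g_t=\nabla F_\rho(y_{t-1}).$$

Define $h$ and $\Phi$ from $K$ as in Appendix A.

**Feasibility.** We have

$$y_t=\Big(1-\frac{\eta t}M\Big)x+\frac\eta M\sum_{i\le t}u_i.$$

So $y_t\in\Omega$ and $\|y_t-x\|\le\eta r$. By Lemma 3.4, each $g_t$ lies in the convex set $\partial_{\eta r+\rho}F(x)$, and hence so does $\bar g$.

**Regret.** Let $v_t=\theta_{t-1}-\theta_t$ and $n_t=v_t-g_t/M$. Put $q=21G^2w(K)/(2\lambda N)$. By the optimality of $u_t$,

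$$\frac{\langle g_t,u_t\rangle}M\le h\Big(\theta_t+\frac{g_t}M+\lambda Z_t\Big)-h(\theta_t+\lambda Z_t).$$

The vector $Z_t$ is independent of $(\theta_t,g_t)$, and $\theta_t+g_t/M=\theta_{t-1}-n_t$. Taking expectations and applying Lemma 5.1 conditionally on the past gives

$$\frac{\mathbb E\langle g_t,u_t\rangle}M\le\mathbb E\Phi(\theta_{t-1}-n_t)-\mathbb E\Phi(\theta_t)\le\mathbb E\Phi(\theta_{t-1})-\mathbb E\Phi(\theta_t)+\frac qM.$$

Summing over $t$,

$$\frac1M\sum_t\mathbb E\langle g_t,u_t\rangle\le\Phi(0)+q-\mathbb E\Phi(\theta_M).\tag{4}$$

Next, $-\bar g=\theta_M+\sum_tn_t$. Subadditivity of $h$, the inequality $h\le\Phi$, and $M$ further applications of Lemma 5.1 give

$$\mathbb Eh(-\bar g)\le\mathbb E\Phi(\theta_M)+\mathbb E\Phi\Big(\sum_tn_t\Big)\le\mathbb E\Phi(\theta_M)+\Phi(0)+q.\tag{5}$$

With $\lambda=3G/\sqrt N$, we have $\Phi(0)+q=6.5\,Gw(K)/\sqrt N$. Also $w(K)\le r\sqrt{d_r}$, and $r\operatorname{Gap}_r(x,\bar g)=\langle\bar g,x\rangle+h(-\bar g)$. Adding (4) and (5) therefore yields

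$$\frac1M\sum_t\mathbb E\langle g_t,u_t-x\rangle+r\,\mathbb E\operatorname{Gap}_r(x,\bar g)\le13Gr\sqrt{d_r/N}.\tag{6}$$

**Descent.** Each step has length at most $\eta r/M$, and $\nabla F_\rho$ is $(\sqrt dG/\rho)$-Lipschitz. Hence

$$F_\rho(x_{j+1})-F_\rho(x_j)\le\frac\eta M\sum_t\langle g_t,u_t-x\rangle+\frac{\sqrt dG\eta^2r^2}{2\rho M}.$$

Combining this with (6),

$$\mathbb E\operatorname{Gap}_r(x_j,\bar g_j)\le\frac{\mathbb E[F_\rho(x_j)-F_\rho(x_{j+1})]}{\eta r}+13G\sqrt{\frac{d_r}N}+\frac{\sqrt dG\eta r}{2\rho M}.$$

Average over $j$, and use $F_\rho(x_0)-F_\rho(x_S)\le\Delta+2G\rho$. ∎

### C.2. Parameter Choice

For a target $\alpha\in(0,G]$ and a radius $r\in[\delta/3,B]$, set

$$\rho=\eta r=\frac\delta3,\qquad S=\Big\lceil\frac{15\Delta}{\delta\alpha}\Big\rceil,\qquad N=\Big\lceil\frac{39^2G^2d_r}{\alpha^2}\Big\rceil,\qquad M=\Big\lceil\frac{3\sqrt dG}{2\alpha}\Big\rceil.$$

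Since $\Delta\ge G\delta$, each term in Theorem 5.2 is at most $\alpha/3$. Thus

$$\bar g_R\in\partial_{2\delta/3}F(x_R),\qquad\mathbb E\operatorname{Gap}_r(x_R,\bar g_R)\le\alpha.\tag{7}$$

Each quantity inside a ceiling is at least $1$, so

$$SN=O(d_r\Delta G^2\delta^{-1}\alpha^{-3}),\qquad SM=O(\sqrt d\,\Delta G\delta^{-1}\alpha^{-2}).\tag{8}$$

To cap the number of queries, draw all the Bernoulli variables in advance. If their sum exceeds $2SN$, return $x_0$ without querying. The algorithm then makes at most $4SN$ FQO calls.

The sum has mean $SN$ and variance at most $SN$. By Chebyshev's inequality, the cap is triggered with probability at most $1/N$. Both $\operatorname{Gap}_r(x,g)$ and $\|\mathcal G(x,g,\gamma)\|$ lie in $[0,G]$ for $g\in\partial_\delta F(x)$. So the cap adds at most $G/N\le\alpha/200$ to either expectation, where we used $d_r\ge1/(2\pi)$.

### C.3. Proofs of Corollaries 5.3 and 5.4

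Take $r=B$ and $\alpha=\epsilon/(2B)$. By (7), the expected Frank–Wolfe gap is at most $B(\alpha+\alpha/200)\le\epsilon$. The oracle counts follow from (8). This proves Corollary 5.3 and the upper bound in Corollary 5.4.

For the lower bound, each of the two sets contains a $k$-dimensional ball of radius $B/2$ centered at $x_0$. Apply Theorem 4.5(a) with $r_0=B/2$ and with $\min\{\Delta,Gr_0\}\ge\Delta/2$ in place of $\Delta$. Condition (2) still holds after this replacement. With fewer queries than the resulting bound, the expected gap is at least $1.8\epsilon$. Finally, $d_\Omega=\Theta(k)$ by Proposition 4.3(c). ∎

### C.4. Proof of Corollary 5.5

Take $\alpha=\epsilon/2$ in both parts.

(a) The condition $\gamma\ge\delta/\epsilon$ ensures that $r\ge\delta/3$. Proposition 4.4(a) and (7) give

$$\mathbb E\|\mathcal G(x_R,\bar g_R,\gamma)\|\le\epsilon/3+\epsilon/2.$$

(b) Let $\tilde g$ be the average of $N'=\lceil72dG^2/\epsilon^2\rceil$ fresh estimators $\hat g$. Each is evaluated at an independent uniformly chosen point among $y_0,\dots,y_{M-1}$ of epoch $R$. Given the run, $\tilde g$ has mean $\bar g_R$, and Lemma A.2 gives

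$$\mathbb E\|\tilde g-\bar g_R\|\le\sqrt{2dG^2/N'}\le\epsilon/6.$$

Return a minimizer $x^+$ of $\langle\tilde g,\cdot\rangle$ over $\Omega\cap\mathbb B(x_R,\delta/3)$. By (7), $\bar g_R\in\partial_\delta F(x^+)$. Proposition 4.4(b) then gives

$$\mathbb E\sup_{\gamma>0}\|\mathcal G(x^+,\bar g_R,\gamma)\|\le\epsilon/2+\epsilon/3.$$

In both parts, the cap adds at most $\epsilon/400$. The query counts follow from (8), with $2N'$ further calls in part (b). ∎
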